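# The Price of Ideal Directional Adaptation in Image Deblurring

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ideal directional local polynomial approximation (LPA) chooses, at every point, the orientation, length and width of a centered rectangular window so as to minimize the usual bound on the mean-squared error. We ask whether its integrated risk can be attained from the data. The model is periodic convolution in white noise, with a transfer function that has no zeros and decays with polynomial order $\alpha$. For LPA of degree zero and every $\alpha\ge0$, one estimator attains the ideal risk of every bounded image up to a polylogarithmic factor. For every $\alpha>0$ and every degree $m>7+8/\alpha$, all estimators lose a power of the noise level. The polylogarithmic bound is restored, for all $m$ and $\alpha$, against window choices whose width and risk change by bounded factors within each window. Their directions remain unrestricted. The estimator uses exhaustive search, and no computational efficiency is claimed.**

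***Index Terms*—Anisotropic windows, deblurring, ideal spatial adaptation, local polynomial approximation, lower bounds, oracle inequality.**

## I. INTRODUCTION

Let $y$ be an image on the plane, periodic with period cell $\Omega=[0,1)^2$, and let $v$ be a known point spread function. The observation is

$$dz(x)=(y*v)(x)\,dx+\varepsilon\,dW(x),\qquad x\in\Omega, \tag{1}$$

where $W$ is Gaussian white noise. The Fourier coefficients $V(k)$ of $v$ are of order $(1+|k|)^{-\alpha}$. Inversion amplifies the noise, so it must be combined with smoothing adapted to the image.

Katkovnik, Egiazarian and Astola [13] use directional LPA kernels for this purpose. They select a scale at each pixel by the intersection of confidence intervals (ICI) rule. Their algorithm employs long, narrow windows in several directions, but their analysis has a single scale parameter. For such nested families, a logarithmic price of adaptation is known in regression [12], [16] and in deconvolution [10]. This leaves a basic question: how much of the gain offered by ideal *directional* windows is available when the image is unknown and blurred? We pose it as a problem of ideal spatial adaptation in the sense of [8].

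Selection among anisotropic windows parallel to the axes is studied in [14], [15] and, for deconvolution, in [17]. The rule of Goldenshluger and Lepski [11] admits rotations. Its bound, however, contains the bias of one fixed kernel averaged against all competing kernels, so a window must suit the surrounding points as well. Curvelets [3], bandlets [9] and oracle-guided filters [1], [18] have been analyzed for images with regular edges. Anisotropic approximation theory uses ellipsoid covers whose overlapping members have comparable shapes [6], or asymptotics for a fixed smooth function [4]. These results do not provide a comparison with windows oriented freely at every point.

We prove three theorems for model (1) and centered windows.

1. For degree zero, which is the degree of the final stage in the experiments of [13], the unrestricted ideal risk is attainable up to logarithms for every $\alpha\ge0$.
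2. For $\alpha>0$ and $m>7+8/\alpha$, the price is a power of $\varepsilon$. An earlier impossibility result for variable kernels [7] concerns the exact error of a density estimate. Ours holds against the conservative benchmark used in ICI theory, which cannot profit from accidental cancellation of bias.
3. For every degree, the price is polylogarithmic against windows whose width and risk are locally comparable. No condition is placed on directions.

Section II defines the ideal risk and the estimator. Section III states the theorems, and Section IV gives examples. The theorems are proved in the Appendix.

## II. ADAPTIVE DEBLURRING

We write $L=\ln(1/\varepsilon)$ and $\|\cdot\|$ for the norm of $L^2(\Omega)$. The noise level is sufficiently small. Constants, including those implied by $\lesssim$, do not depend on $y$ or $\varepsilon$.

### A. Directional LPA and Its Ideal Risk

A *window* $E$ is a closed rectangle centered at the origin, of any orientation, with half-sides $1\ge h_1\ge h_2>0$. Put

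$$b_m(x,E)=\min_{\deg P\le m}\ \sup_{x+E}|y-P|,\qquad \sigma^2(E)=\frac{\varepsilon^2}{h_1h_2^{1+2\alpha}}.$$

The inverse filter combined with a smooth LPA kernel of degree $m$ on $E$ has mean-squared error $\lesssim b_m^2+\sigma^2$. Following [12], we base the ideal choice on this bound:

$$r_m(x)=\inf_E\{b_m^2(x,E)+\sigma^2(E)\},\qquad R_m(y)=\int_\Omega r_m(x)\,dx. \tag{2}$$

Shrinking a window slightly shows that $r_m$ is upper semicontinuous. If $|y|\le1$, then $\varepsilon^2\le r_m\le2$.

### B. Idea of the Method

The ideal windows may differ at every point, but the plane imposes relations among them. Two windows on which $y$ is nearly constant, with different values, cannot cross. Such a pair forms a barrier that aligns the other level structures near it. For higher degrees, crossings are possible, but sufficiently many of them force $y$ to be close to a single polynomial.

We show that these relations leave a short description of each frequency band. The estimator searches for that description instead of searching for the ideal windows.

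### C. Estimator

Let $\varphi$ be the LPA kernel of degree $m$ with weight $\exp(-1/(1-|x|^2))$ on the unit disc. It reproduces polynomials of degree $m$ and satisfies the standard Gevrey bound

$$|\partial^\nu\varphi|\le C^{|\nu|+1}(|\nu|!)^2. \tag{3}$$

Put $\varphi_w=w^{-2}\varphi(\cdot/w)$, $\psi_w=\varphi_{w/2}-\varphi_w$ and $g_w=y*\psi_w$. We use the scales $w=1,\frac12,\dots,w_*$, where $\varepsilon^2/4<w_*\le\varepsilon^2/2$. Then

$$y*\varphi_{w_*/2}=y*\varphi_1+\sum_w g_w.$$

*1) Inversion.* Dividing the data by $V$ and filtering by $\psi_w$ gives $Z_w(f)=\langle g_w,f\rangle+\xi_w(f)$. Here $\xi_w$ is a centered Gaussian linear process with

$$\operatorname{var}\xi_w(f)\le\sigma_w^2\|f\|^2,\qquad \sigma_w=C_0\varepsilon w^{-\alpha}.$$

Filtering by $\varphi_1$ instead gives an estimate $\hat g$ of $y*\varphi_1$ with risk $O(\varepsilon^2)$.

*2) Models.* A *cell* is the convex hull of four points of $\varepsilon^4\mathbb Z^2\cap[-1/\varepsilon,1/\varepsilon]^2$. By rounding vertices, one can place a cell between a parallelogram and its concentric double whenever both widths are at least $\varepsilon^3$ and the parallelogram lies in a fixed bounded region.

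An *overlay* is a list of distinct cells, each carrying a polynomial of degree less than $q=\lceil5L\rceil$. Its value at a point is given by the first cell containing that point, and is zero if there is none.

A *model* is either the linear space of overlays $f$ on a given list, or the space of the functions $1_{\mathcal A}(f*\psi_w)$, where $\mathcal A$ is the union of a second given list of cells. Both are restricted to $\Omega$. A model using $K$ cells in total has dimension at most $q^2K$, and there are at most $e^{CLK}$ such models.

*3) Selection.* Let $\hat g_w$ minimize

$$\|f\|^2-2Z_w(f)+C_1L^2\sigma_w^2K$$

over all models and their elements, with $C_1$ sufficiently large. The estimate is

$$\hat y=\hat g+\sum_w\hat g_w. \tag{4}$$

## III. ASYMPTOTIC THEORY

Fix $\alpha\ge0$. We use the following assumptions.

1) The image is a periodic Borel function with $|y|\le1$.

2) $|V(k)|\ge c_0(1+|k|)^{-\alpha}$ for all $k\in\mathbb Z^2$, with $c_0>0$.

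3) $|V(k)|\le c_1(1+|k|)^{-\alpha}$ for all $k\in\mathbb Z^2$.

**Theorem 1 (degree zero).** *Under 1) and 2), the estimate (4) satisfies*

$$\mathbb E\|\hat y-y\|^2\le CL^9R_0(y).$$

**Theorem 2 (high degree).** *Assume 3), with $\alpha>0$ and $m>7+8/\alpha$. There is $\kappa=\kappa(m,\alpha)>0$ such that*

$$\inf_{\tilde y}\ \sup_y\ \frac{\mathbb E\|\tilde y-y\|^2}{R_m(y)}\gtrsim\varepsilon^{-\kappa}.$$

*The infimum is over all estimators, and the supremum is over continuous images satisfying 1).*

In the proof of Theorem 2, thin windows run through regions where much wider and more accurate windows are available. Excluding this behavior is enough to restore adaptation.

Let $x\mapsto E_x$ be a periodic assignment of windows with $h_2(x)\ge\varepsilon^2$. (Narrower windows have $\sigma^2>1$.) Let $a$ be a periodic measurable function with $a(x)\ge b_m^2(x,E_x)+\sigma^2(E_x)$. We call this pair *$\Gamma$-graded* if, whenever $x'\in x+E_x$,

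$$\Gamma^{-1}h_2(x)\le h_2(x')\le\Gamma h_2(x),\qquad a(x')\ge a(x)/\Gamma. \tag{5}$$

**Theorem 3 (every degree).** *Assume 1) and 2), and fix $m\ge0$ and $\Gamma\ge1$. For every $\Gamma$-graded pair, the estimate (4) satisfies*

$$\mathbb E\|\hat y-y\|^2\le CL^{C'}\int_\Omega a(x)\,dx.$$

*The exponent $C'$ depends only on $m$. The estimate does not depend on the pair or on $\Gamma$.*

## IV. EXAMPLES

The lower bounds use Le Cam's method [19]. If $\|v*(y_1-y_0)\|\lesssim\varepsilon$, the Kullback–Leibler divergence is bounded. Every estimator then has risk $\gtrsim\|y_1-y_0\|^2$ at one of the two images. The analogous statement holds for the value at a point.

We also need the following consequence of 3). If $f$ is supported in a disc of radius $\varrho<1/2$ and its moments up to order $\lceil\alpha\rceil$ vanish, then

$$\|v*f\|\lesssim\varrho^\alpha\|f\|. \tag{6}$$

Indeed, its $O(\varrho^{-2})$ Fourier coefficients with $|k|\le1/\varrho$ are $O(\varrho\|f\|(\varrho|k|)^\alpha)$, and Parseval's identity controls the others.

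### A. An Arbitrary Field of Directions

Let $m\ge s_1\ge s_2>0$. Consider images satisfying 1) such that every $x$ has a unit vector $\theta_x$ and a polynomial $P_x$ of degree at most $m$ with

$$|y(x+e)-P_x(e)|\le|\langle e,\theta_x\rangle|^{s_1}+|\langle e,\theta_x^\perp\rangle|^{s_2}\quad\text{for all }e.$$

Put $\delta=\varepsilon^{2/(2+1/s_1+(1+2\alpha)/s_2)}$ and $h_i=\delta^{1/s_i}$. Windows of these sizes along $\theta_x$, with $a=5\delta^2$, are 1-graded. Under 2), Theorem 3 gives risk $\lesssim L^{C'}\delta^2$.

Under 3), the order $\delta^2$ cannot be improved even for a known constant direction. Take a smooth bump $\chi$ and signed sums of disjoint translates of $c\delta\,\chi(x_1/h_1)\chi^{(\lceil\alpha\rceil)}(x_2/h_2)$. These belong to the class for small $c$. Each blurred bump has squared norm $\lesssim\delta^2h_1h_2^{1+2\alpha}=\varepsilon^2$, so Assouad's lemma [19] applies. Thus an unknown direction field with no regularity costs only logarithms, at every order of smoothness.

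### B. A Single Point

Under 3), Theorem 1 has no pointwise counterpart. Let $d$ be smooth and compactly supported, equal to 1 on $[-1,1]^2$, with the vanishing moments required in (6). Put $h=\varepsilon^{1/(1+\alpha)}$. On the period cell centered at 0, let $y_1=c$ for $|x_2|\le h$ and $y_1=c\,d(x/h)$ elsewhere. Then $y_0=y_1-c\,d(\cdot/h)$ vanishes for $|x_1|\le h$.

Both images have $r_0(0)\le h$. By (6), every estimator has mean-squared error bounded away from zero at the origin for one of them.

### C. Two Fans

The following pair is the source of Theorem 2. Let $F(x)=x_1x_2^4/|x|^2$, $\partial=\partial/\partial x_1$ and $e_1=(1,0)$. Define

$$f_0=F+\tfrac12\partial F+\tfrac1{12}\partial^2F,\qquad f_1=\big(F-\tfrac12\partial F+\tfrac1{12}\partial^2F\big)(\cdot+e_1).$$

Each $G\in\{F,\partial F,\partial^2F\}$ satisfies $G(\lambda x)=\lambda^jG(x)$ for all real $\lambda$, with $j=3,2,1$ respectively. Its derivatives of order $j-1$ are Lipschitz. Along any line through the origin, its normal derivatives of order $i<j$ are monomials of degree $j-i$. Taylor's formula therefore gives:

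**(P)** On the whole strip of half-width $\delta\le1$ about any line through its vertex, $f_i$ is within $C\delta$ of a cubic polynomial. The vertices are $0$ for $f_0$ and $-e_1$ for $f_1$.

Nevertheless, the difference $D=f_1-f_0$ is localized. For $|x|\ge2$, the corrected trapezoidal rule gives

$$D(x)=\frac1{24}\int_0^1s^2(1-s)^2\,\partial^5F(x+se_1)\,ds=O(|x|^{-2}). \tag{7}$$

Since $\partial^5F\not\equiv0$, the continuous function $D$ is a nonzero element of $L^2(\mathbb R^2)$. Thus two images can have arbitrarily long good windows at every point and still differ essentially only in one spot.

## V. CONCLUSION

In model (1), the price of ideal directional adaptation depends on the degree of the LPA. It is polylogarithmic at degree zero. For every $\alpha>0$, it is polynomial at sufficiently high degree. Against graded windows it is polylogarithmic at every degree, whatever their directions.

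The unrestricted problem is not settled here for $1\le m\le7+8/\alpha$, a range that includes all $m\ge1$ when $\alpha=0$. The logarithmic exponents have not been optimized. One-sided windows and transfer functions with zeros are not covered.

## APPENDIX

### A. Risk of the Estimator

This is a standard model selection argument [2]. Fix $f$ in a model with $K$ cells, and write $\pi(K)=C_1L^2\sigma_w^2K$. For another model with $K'$ cells, let $\zeta$ be the supremum of $\xi_w$ on the unit ball of the sum of the two spaces. Then

$$\mathbb E\exp(\zeta^2/4\sigma_w^2)\le2^{q^2(K+K')/2},$$

and $\zeta=0$ if $K+K'=0$. Let $S$ be the maximum of $(4\zeta^2-\pi(K+K'))_+$ over models. Summing the exponential bounds gives $\mathbb ES\le\varepsilon^2$ for large $C_1$.

The definition of $\hat g_w$ and the inequality $2\xi_w(\hat g_w-f)\le\frac14\|\hat g_w-f\|^2+4\zeta^2$ now yield

$$\mathbb E\|\hat g_w-g_w\|^2\le3\|f-g_w\|^2+4\pi(K)+2\varepsilon^2.$$

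There are $O(L)$ scales. Hence, for any approximants $f_w$ using $K_w$ cells,

$$\mathbb E\|\hat y-y\|^2\lesssim\|y-y*\varphi_{w_*/2}\|^2+L^2\max_w\big\{\|g_w-f_w\|^2+L^2\sigma_w^2K_w+\varepsilon^2\big\}. \tag{8}$$

Moreover, $|y-y*\varphi_{w_*/2}|(x)\lesssim b_m(x,E)$ for every window with $h_2\ge\varepsilon^2/4$. This bounds the first term in both Theorems 1 and 3.

### B. Proof of Theorem 1

Write $r=r_0$ and $R=R_0(y)$. Choose $E_x$ with $b_0^2(x,E_x)+\sigma^2(E_x)\le2r(x)$. Then $h_2\ge\varepsilon^2/4$, and $y$ oscillates by at most $3\sqrt{r(x)}$ on $x+E_x$.

*1) Chains.* Put $\eta=1/(2000L)$. Starting at $x_0=x$, choose $x_{i+1}\in x_i+\eta E_{x_i}$ with $r(x_{i+1})\le r(x_i)/4$, for as long as possible. Fix one such chain for every $x$. It has at most $2L$ steps. On all its windows $x_i+E_{x_i}$, the values of $y$ lie in

$$J(x)=\big[y(x)-6\sqrt{r(x)},\ y(x)+6\sqrt{r(x)}\big].$$

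If $x_*$ is the last point, call $x_*+\eta E_{x_*}$ the *core*. There $r>r(x_*)/4$, so

$$\int_{\rm core}r\ge\tfrac12\eta^2\varepsilon^2h_2(x_*)^{-2\alpha}. \tag{9}$$

Call $x,x'$ *separated* if $J(x)\cap J(x')=\emptyset$. In that case no window of one chain meets a window of the other. We also use the following fact.

**(I)** Two intervals that each meet both of two disjoint intervals must intersect each other.

**Lemma 1.** *Fix any Euclidean norm on the plane and $\ell>0$. Let $x,x'$ be separated, with $|x-x'|\le\ell/10$. Take initial parts of their chains in which all windows $E_{x_i},E_{x_i'}$, except possibly the last of each, lie in the disc of radius $\ell$. Let $F_i,F_i'$ be the intersections of these windows with that disc. Suppose that $e\in\bigcup F_i$ and $e'\in\bigcup F_i'$ have norm $\ell$. If $u$ is a unit linear functional with $u(e)=0$, then $|u|\le8|u(x-x')|$ on all $F_i$ and $F_i'$.*

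*Proof.* Let $H$ be the maximum of $|u|$ on these sets, and put $d=|u(x-x')|+0.002H$. Since $2L\eta=0.001$, all centers satisfy $|x_i-x_j'|\le\ell/8$ and $|u(x_i-x_j')|\le d$.

Let $e\in F_i$ and $f\in F_j'$. If $|u(f)|>2d$, some point $x_j'+sf$ with $|s|\le1/2$ lies on $x_i+\mathbb Re$, within $5\ell/8$ of $x_i$. It belongs to windows of both chains, which is impossible. Thus $|u|\le2d$ on every $F_j'$.

In particular, there is a unit functional $u'$ with $u'(e')=0$ and $|u-u'|\le3d/\ell$. It satisfies $|u'(x_i-x_j')|\le2d$. Exchanging the chains gives $|u'|\le4d$ on every $F_i$, hence $|u|\le7d$ there. So $H\le7d$, which proves the lemma. ∎

*2) Barriers.* Fix $w$ and put $\omega=\sqrt r*|\psi_w|$. Then $\omega\gtrsim\varepsilon$ and $\|\omega\|^2\lesssim R$. Call $p\in\Omega$ *active* if the disc $B(p,w)$ contains a separated pair. If $p$ is not active, the intervals $J(x)$, $x\in B(p,w)$, have a common point. Since $\int\psi_w=0$, it follows that $|g_w(p)|\le6\omega(p)$.

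Put $A=10^4$ and $\lambda_0=100Aw$. Call a set *heavy* if the integral of $r$ over it is at least

$$\tau=\tfrac12\eta^2\varepsilon^2(2\lambda_0)^{-2\alpha}\asymp\sigma_w^2/L^2.$$

For active $p$, fix a separated pair in $B(p,w)$. Take the largest window radius in each of its two chains, and let $\ell$ be the smaller of these two numbers. We choose orthonormal coordinates $(t,u)$ centered at $p$ and write $T_p(s,s')=\{|t|\le s,\ |u|\le s'\}$.

If $\ell<2\lambda_0$, choose any such coordinates. One core lies in $T_p(\lambda_0/10,Aw)$, which is heavy by (9).

If $\ell\ge2\lambda_0$, apply Lemma 1. Use the whole chain whose largest radius is $\ell$, and stop the other at its first window of radius at least $\ell$. Direct the $t$-axis along $e$. Then $|u|\le16w$ on the sets of the lemma. The core of the whole chain lies in $T_p(0.003\ell,3w)$ and is heavy.

In this second case, the translates of $[-e,e]$ and $[-e',e']$ to their chain points lie in $|u|\le18w$ and span $|t|\le\ell/2$. On these two segments, $y$ takes values in disjoint intervals. We call them the *barrier* of $p$.

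In both cases, let $\lambda(p)$ be the least $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ for which $T_p(\lambda/10,Aw)$ is heavy. If $\lambda(p)>\lambda_0$, then $\lambda(p)\le\ell/2<1$, so the barrier spans $|t|\le\lambda(p)$.

**Lemma 2.** *There is a constant $c>0$ such that, for every active $p$, some polynomial $P_p$ of degree less than $q$ satisfies $|g_w-P_p|\lesssim\omega$ on $N_p=T_p(c\lambda(p)/L,\,cw/L)$.*

*Proof.* If $\lambda(p)=\lambda_0$, then (3) and Taylor's formula give an error $\lesssim(Ccq/L)^q\le\varepsilon^5$ for small $c$.

Let $\lambda=\lambda(p)>\lambda_0$. Rescale the axes so that $T_p(\lambda/20,Aw)$, which is not heavy, becomes $[-1,1]^2$. This map expands distances. Use the new Euclidean norm, and put $Q=[-4/A,4/A]^2$.

The chain of each $x\in Q$ contains a window of radius at least 1. Otherwise its core would lie in $[-1,1]^2$, with original half-width $h_2\le Aw$, contradicting (9). Choose a unit vector $e(x)$ in the first such window, and attach to $x$ the line $x+\mathbb Re(x)$.

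Let $x,x'\in Q$ be separated, and let $d\le12/A$ be the distance from $x'$ to the line of $x$. Every window contains a disc of radius $\varepsilon^2/4$, so Lemma 1 gives

$$|\sin\angle(e(x),e(x'))|\le8d,\qquad d\ge\varepsilon^2/32. \tag{10}$$

Both lines have slope at most 1 in absolute value. Otherwise, by (10), both vectors would have $u$-component exceeding $1/3$ in absolute value. The corresponding chain segments are centered within $0.002$ of the origin, so each would cross both barrier segments. This contradicts (I). It now follows from (10) that the two lines stay at least $\varepsilon^2/64$ apart over $|t|\le4/A$.

Fix a level $s$. Color $x\in Q$ and its line red if $J(x)$ lies above $s$, and blue if it lies below $s$. Suppose both colors occur. Ordered by their heights at $t=0$, the lines form $O(\varepsilon^{-2})$ consecutive blocks of one color, and this order of blocks persists over $|t|\le4/A$.

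The upper envelope of a block is convex, and the lower envelope of the next is concave. Hence an affine function lies strictly between them, and its slope is at most 3 in absolute value. These separators do not cross over $|t|\le4/A$.

We obtain a function $H_s:Q\to\{0,1\}$ that equals 1 at red points and 0 at blue points. It is a constant plus a signed sum of $O(\varepsilon^{-2})$ indicators of half-planes. If a color is absent, a constant $H_s$ suffices.

Sum over the levels $s=-1,-1+\varepsilon,\dots$ in $[-1,1]$, and put $y^\circ=-1+\varepsilon\sum_sH_s$. Then $|y-y^\circ|\le7\sqrt r$ on $Q$. Since $Q$ contains the original $w$-neighborhood of $N_p$, we have $|g_w-y^\circ*\psi_w|\le7\omega$ on $N_p$.

Return to the original scale. Each half-plane indicator, convolved with $\psi_w$, is a function of the signed distance to its boundary divided by $w$. This function obeys bounds of the form (3). The boundary has slope $O(w/\lambda)$, so the argument varies by $O(c/L)$ on $N_p$. Taylor's formula again gives an error $O(\varepsilon^5)$. The coefficients of the half-planes have total absolute value $O(\varepsilon^{-2})$, and the lemma follows. ∎

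*3) Counting.* For each of the $O(L)$ values of $\lambda$, choose a maximal family of active points with $\lambda(p)=\lambda$ whose rectangles $T_p(\lambda/10,Aw)$ are disjoint. The rectangles are heavy and lie in a bounded region, so there are $O(R/\tau)$ of them.

If two rectangles with the same $\lambda$ meet at a point $x$, their axes form an angle $O(w/\lambda)$. This is trivial for $\lambda=\lambda_0$. Otherwise, all four barrier lines pass within $2Aw$ of $x$ and deviate by $O(w/\lambda)$ from their axes. An angle exceeding a large multiple of $w/\lambda$ would make both segments of one barrier cross both segments of the other, within $\lambda/2$ of $x$. This contradicts (I).

Thus every active $p$ lies in $T_{p'}(C\lambda,Cw)$ for a selected $p'$ with the same $\lambda$, and $N_p\supset p+c'(N_{p'}-p')$. Divide $T_{p'}(C\lambda,Cw)$ into $O(L^2)$ rectangles, so small that the double of one containing such a point $p$ lies in $N_p$. For each rectangle containing such a point, take a cell between it and its double, carrying $P_p$.

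The resulting overlay $f_w$ covers every active point. Hence $|g_w-f_w|\lesssim\omega$ throughout $\Omega$, and

$$K_w\lesssim L^3R/\tau\lesssim L^5R/\sigma_w^2.$$

Substitution in (8) proves Theorem 1. ∎

### C. Proof of Theorem 2

Define a large $N$ and a small $\Delta$ by

$$\Delta=N^{-6-6\alpha},\qquad\varepsilon=\Delta^4(N\Delta)^\alpha.$$

Let $\chi$ be smooth, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/3$. Let $\phi_\nu$ be smooth functions supported in the unit disc and dual to the monomials $x^\nu$, $|\nu|\le\lceil\alpha\rceil$. With $D$ from Section IV-C, put

$$D_N=\chi(\cdot/N)D-\sum_\nu\mu_\nu N^{-2-|\nu|}\phi_\nu(\cdot/N),\qquad\mu_\nu=\int x^\nu\chi(x/N)D(x)\,dx.$$

This function is supported in $B(0,N)$ and has the vanishing moments required in (6). By (7), $\mu_\nu=O(N^{|\nu|}\ln N)$. Therefore

$$\sup|D_N-D|\lesssim N^{-2}\ln N,\qquad D_N\to D\ \text{ in }L^2(\mathbb R^2). \tag{11}$$

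Take the periodic extensions of

$$y_0(x)=c\Delta^3\chi(x)f_0(x/\Delta),\qquad y_1(x)=y_0(x)+c\Delta^3D_N(x/\Delta).$$

They are continuous and satisfy 1) for a small constant $c$. We have $\|y_1-y_0\|\asymp\Delta^4$, and (6) gives $\|v*(y_1-y_0)\|\lesssim\varepsilon$. Thus every estimator has risk $\gtrsim\Delta^8$ at one of them. It remains to bound their ideal risks.

Put

$$\beta=\frac{m+1}{m+2+\alpha},\qquad p=\beta(8+2\alpha)-8.$$

The condition $m>7+8/\alpha$ is equivalent to $p>\alpha\beta$. Choose $s\in(1,2)$ with $sp>2\alpha\beta$.

*1) Points with $|x|\le N^s\Delta$.* Direct the window along a line joining $x$ to the vertex, which is $0$ for $y_0$ and $-\Delta e_1$ for $y_1$. Take $h_1=1/10$ and $h_2=\Delta/N^2$. The window lies where $\chi=1$. By (P) and (11), $b_m\lesssim\Delta^3N^{-2}\ln N$. Also

$$\sigma^2(E)=10\Delta^7N^{2+6\alpha}=10\Delta^6N^{-4}.$$

These points contribute $O(\Delta^8N^{2s-4}\ln^2N)$ to $R_m(y_i)$.

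*2) Points at distance $\rho>N^s\Delta$ from $\mathbb Z^2$.* On $B(x,\rho/2)$ the two images coincide, and their derivatives of order $m+1$ are $O(\rho^{2-m})$. Take a square window of half-side $\theta\rho$, where

$$\theta^{2(m+2+\alpha)}=\varepsilon^2\rho^{-8-2\alpha}\le N^{-8}.$$

For large $N$ it lies in that disc, and

$$r_m(x)\lesssim\rho^6\theta^{2m+2}+\varepsilon^2(\theta\rho)^{-2-2\alpha}\asymp\varepsilon^{2\beta}\rho^{-p-2}.$$

These points contribute $O(\varepsilon^{2\beta}(N^s\Delta)^{-p})=O(\Delta^8N^{2\alpha\beta-sp})$.

Both powers of $N$ are negative, and $N$ is a fixed negative power of $\varepsilon$. Hence $R_m(y_i)\lesssim\Delta^8\varepsilon^\kappa$ for $i=0,1$ and some $\kappa>0$. ∎

### D. Proof of Theorem 3

In this section, "polynomial" means polynomial of degree at most $m$.

*1) Crossing lines.* Identify a line $u=\lambda(t)$ with the point $(\lambda(0),\lambda(1))$.

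**Lemma 3.** *There is an integer $\gamma=\gamma(m)\ge1$ with the following property. Let $M$ be a large power of two. Let $\mathcal L\subset[0,1)^2$ be a set of lines, on each of which $y$ is within $b$ of a polynomial for $|t|\le10$. Then $\mathcal L$ splits into poor and rich lines such that:*

*a) The poor lines lie in $O(M)$ dyadic squares of side $1/M$.*

*b) Each rich line $\lambda$ has a polynomial $P$ in two variables with the following property. Let $x=(t,u)$ satisfy $-1\le t\le2$ and $|u-\lambda(t)|\le3M^{-\gamma}$. Suppose $y$ is within $b'$ of a polynomial on some segment centered at $x$, of half-length 20 in the coordinates $(t,u-\lambda(t))$. Then $|y(x)-P(x)|\lesssim b+b'$.*

*Proof.* Put $n=2m+2$, $B=100n$ and $t_i=i/n$. Call $\lambda$ rich if there are $\lambda_1,\dots,\lambda_n\in\mathcal L$ with $|\lambda_i(t_i)-\lambda(t_i)|\le1/M$ such that the slopes $\theta_i$ of $\lambda_i-\lambda$ satisfy

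$$|\theta_i|\ge B/M,\qquad|\theta_i/\theta_j|\notin[1/B,B]\quad(i\ne j).$$

a) For each $i$, divide $\mathcal L$ into $M$ fibers according to the interval of length $1/M$ containing $\lambda(t_i)$. Put $n_1=n(2\lceil\log_2B\rceil+1)$. Call a line deficient in its fiber if its slope differences $\theta$ with other members, restricted to $|\theta|\ge B/M$, give fewer than $n_1$ values of $\lfloor\log_2|\theta|\rfloor$. A line that is never deficient is rich, because the $\lambda_i$ can be chosen successively.

Among more than $5^{n_1}$ real numbers, one has distances to the others in $n_1$ different dyadic ranges. To see this, repeatedly keep the most populated fifth of the convex hull. For a surviving number, the distances to the farther endpoints of the successive hulls decrease by a factor greater than 2.

Thus the slopes of the deficient lines in a fiber lie in $O(1)$ intervals of length $2B/M$. These lines occupy $O(1)$ squares, which proves a).

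b) Shear so that $\lambda=0$. Then $\lambda_i(t)=\theta_i(t-\tau_i)$, with $|\tau_i-t_i|\le1/B$ and $|\theta_i|\le2$. If $|\theta_j|<|\theta_i|$, the two lines cross at the abscissa

$$t_{ij}=\tau_i+\frac{\theta_j(\tau_i-\tau_j)}{\theta_i-\theta_j},\qquad\frac{|\theta_j/\theta_i|}{4n}\le|t_{ij}-\tau_i|\le3|\theta_j/\theta_i|.$$

Consequently, on each $\lambda_i$ the crossings with the other $\lambda_j$ are at least $1/M$ apart in $t$.

Let $P_i(t)$ approximate $y$ on $\lambda_i$. Starting with $Q_0=0$, define for $j\le m+1$

$$Q_j=Q_{j-1}+q_j(t)\prod_{i<j}(u-\lambda_i(t)),$$

where $q_j$ is the quotient in the division of $P_j(t)-Q_{j-1}(t,\lambda_j(t))$ by $\prod_{i<j}(\lambda_j-\lambda_i)(t)$. The degree of $Q_j$ is at most $m$. By induction, the remainder is $O(M^Cb)$ at the $j-1$ crossings, and so it is $O(M^Cb)$ for $|t|\le10$ by Lagrange interpolation.

Hence $f=y-Q_{m+1}$ is $O(M^Cb)$ on $\lambda_1,\dots,\lambda_{m+1}$. Interpolation extends this bound to the other $\lambda_i$ and to $\lambda$. On these lines, $f$ is within $b$ of polynomials $p_i(t)$ and $p_0(t)$ whose derivatives are $O(M^Cb)$. All exponents $C$ here depend only on $m$.

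Put $\mu=(3M^{-\gamma})^{1/2}$, with $\gamma$ so large that $\mu M^C\le1$ for each exponent used in this proof. Let $p$ approximate $f$ within $b'$ on the segment through $x$, and let $\theta$ be the slope of that segment.

Suppose $|\theta|\le\mu$. The segment meets each $\lambda_i$ at an abscissa $\tau_i+O(\mu M)$. Since $|p_i(\tau_i)-p_0(\tau_i)|\le2b$, we have $p-p_0=O(b+b')$ at these points. Their spacing is bounded below, so the same bound holds at $t$.

Suppose $|\theta|>\mu$, including a vertical segment. It meets $\lambda$ within $2\mu$ of $x$. For all but at most one $i$, we have $|\theta/\theta_i|\notin[1/2,2]$, and the segment then meets $\lambda_i$ at $|t|\le6$, within distance 12 of $x$.

No three of these crossings lie within $M^{-3}$ of one another. Otherwise two of the abscissae $t_{ij}$ on one line would be within $6M^{-2}$. Taking every second crossing gives $m+1$ points that are $M^{-3}$-separated. Thus $p$ and its derivative along the segment are $O(M^C(b+b'))$. Comparison with the nearby crossing of $\lambda$ gives $f(x)=p_0(t)+O(b+b')$.

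In both cases $P=Q_{m+1}+p_0(t)$ has the required property. ∎

*2) Covering.* Put $\mathcal R=\int_\Omega a$. Truncating $a$ at a large power of $1/\varepsilon$ preserves the hypotheses. Divide the points of $\Omega^+=[-1,2]^2$ into $O(L^3)$ classes according to the dyadic lower roundings $\bar h_1,\bar h_2,\bar a$ of $h_1,h_2,a$, and according to the coordinate axis closer to the direction of the window.

Fix a class, and call that axis the $t$-axis. Put $\ell=\bar h_1/128$ and $\delta=\bar h_2/128$, and divide the $t$-axis into intervals $I$ of length $\ell$. For each class point over $I$, record the line of its window's long axis by its heights at the endpoints of $I$.

We use a Frostman-type selection and Córdoba's $L^2$ argument [5]. Choose a maximal set $\mathcal L_0$ of these lines with at most $W/\delta$ members in each dyadic square of side $W\in[\delta,\ell]$. Every line lies in a square where equality holds. The maximal such squares, called *roots*, are disjoint and satisfy $\sum W\le\delta\,\#\mathcal L_0$.

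Consider the tubes $\{t\in I,\ |u-\lambda(t)|\le\delta\}$, $\lambda\in\mathcal L_0$. Each meets $O(W/\delta)$ others with slope difference at most $W/\ell$, for $\delta\le W\le2\ell$. At slope difference comparable to $W/\ell$, an intersection has area $O(\delta^2\ell/W)$. The sum of all intersection areas is therefore $O(L\ell\delta\,\#\mathcal L_0)$.

By the Cauchy–Schwarz inequality, the union of the tubes has area $\gtrsim\ell\delta\,\#\mathcal L_0/L$. The tubes lie in windows of the class, where $a\ge\bar a/\Gamma$ by (5). Summing over $I$ gives

$$\ell\sum_{\rm roots}W\lesssim L\mathcal R/\bar a. \tag{12}$$

Process each root recursively. For a square of side $W$, let $N=W/\delta$.

- If $N$ is below a large constant, take one line from each occupied subsquare of side $\delta$. Its tube of half-width $\delta$ over $I$ is a *piece*, carrying the polynomial of the corresponding window.
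- Otherwise, normalize $I$ and the square by an affine map of the plane. Apply Lemma 3 with $M$ the largest power of two satisfying $M^{2\gamma}\le N$. From each subsquare of side $WM^{-\gamma}$ containing a rich line, take one such line. Its tube of half-width $WM^{-\gamma}$ is a piece, carrying the polynomial of Lemma 3. Continue with the poor lines in their $O(M)$ squares of side $W/M$.

Each square produces $O(W/\delta)$ pieces $U$, whose concentric triples $3U$ lie in a set of area $O(W\ell)$. Each generation multiplies $\sum W$ by at most a constant depending only on $m$. It also replaces $N$ by at most $N^{1-1/(4\gamma)}$, so there are $O(\ln L)$ generations. By (12), the pieces cover the class and satisfy

$$\#\{U\}\lesssim\frac{L^C\mathcal R}{\bar a\,\bar h_1\bar h_2},\qquad\Big|\bigcup3U\Big|\lesssim\frac{L^C\mathcal R}{\bar a}. \tag{13}$$

Each piece has half-width $w_U\in[\delta,\ell]$, and its axis lies in a window of the class. The normalization, followed by the shear of Lemma 3, has an inverse of norm at most $2\ell$. Thus every point with $h_1(x)\ge\bar h_1$ has the segment required in that lemma. Consequently,

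$$|y(x)-P_U(x)|\lesssim\sqrt{\bar a}+\sqrt{a(x)}\qquad\text{if }x\in3U\text{ and }h_1(x)\ge\bar h_1. \tag{14}$$

Let $e(x)^2$ be $a(x)$ plus the sum of $\bar a$ over the classes whose tripled pieces cover $x$. By (13), $\int_{\Omega^+}e^2\lesssim L^C\mathcal R$.

*3) Approximation of a band.* Fix $w$ and a large constant $C_\Gamma$. Take all pieces from classes with $\bar h_2\le C_\Gamma w$. Replace each by a cell between $U$ and $3U$, and order the cells by increasing $\bar h_1$. By (14), the resulting overlay $f$ satisfies $|y-f|\lesssim e$ at every $x\in\Omega^+$ with $h_2(x)\le C_\Gamma w$.

Call a piece *thin* if $w_U\le2w$. Its class has $\bar h_2\le256w$. For each thin piece, take a cell that contains its $w$-neighborhood and lies within $Cw$ of its axis. Let $\mathcal A$ be the union of these cells, and put $f_w=1_{\mathcal A}(f*\psi_w)$. All classes used have $\bar a\bar h_1\bar h_2\gtrsim\sigma_w^2$, so (13) gives

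$$\sigma_w^2K_w\lesssim L^C\mathcal R.$$

Let $p\in\Omega\cap\mathcal A$. By (5), some point $x'$ within $Cw$ of $p$ has $h_2(x')\le512\Gamma w$. If $x\in B(p,w)$ and $h_2(x)>(C+1)w$, then $x'\in x+E_x$, and (5) gives $h_2(x)\le512\Gamma^2w$. So all points of $B(p,w)$ have $h_2\le C_\Gamma w$, and

$$|g_w(p)-f_w(p)|\lesssim(e*|\psi_w|)(p). \tag{15}$$

Let $p\in\Omega\setminus\mathcal A$. Among the pieces of all classes that meet $B(p,w)$, choose $U$ with the least $\bar h_1$. It is not thin, so $B(p,w)\subset3U$. Every point of the disc lies in a piece of its own class, so (14) applies throughout the disc. Since $\psi_w$ annihilates $P_U$ and $f_w(p)=0$, inequality (15) holds again.

Thus $\|g_w-f_w\|^2\lesssim L^C\mathcal R$, and (8) proves Theorem 3. ∎

## REFERENCES

[1] E. Arias-Castro, J. Salmon, and R. Willett, "Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods," *SIAM J. Imaging Sci.*, vol. 5, 2012.

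[2] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[3] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: Optimality of curvelet frames," *Ann. Stat.*, vol. 30, 2002.

[4] A. Cohen and J.-M. Mirebeau, "Adaptive and anisotropic piecewise polynomial approximation," arXiv:1101.1587.

[5] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[6] W. Dahmen, S. Dekel, and P. Petrushev, "Two-level-split decomposition of anisotropic Besov spaces," *Constr. Approx.*, vol. 31, 2010.

[7] L. Devroye and G. Lugosi, "Variable kernel estimates: On the impossibility of tuning the parameters," in *High Dimensional Probability II*. Boston, MA: Birkhäuser, 2000.

[8] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

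[9] C. Dossal, E. Le Pennec, and S. Mallat, "Bandlet image estimation with model selection," arXiv:0809.3092.

[10] A. Goldenshluger, "On pointwise adaptive nonparametric deconvolution," *Bernoulli*, vol. 5, 1999.

[11] A. Goldenshluger and O. Lepski, "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, vol. 14, 2008.

[12] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Meth. Stat.*, vol. 6, 1997.

[13] V. Katkovnik, K. Egiazarian, and J. Astola, "A spatially adaptive nonparametric regression image deblurring," *IEEE Trans. Image Process.*, vol. 14, 2005.

[14] G. Kerkyacharian, O. Lepski, and D. Picard, "Nonlinear estimation in anisotropic multi-index denoising," *Probab. Theory Related Fields*, vol. 121, 2001.

[15] O. Lepski, "Adaptive estimation over anisotropic functional classes via oracle approach," *Ann. Stat.*, vol. 43, 2015.

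[16] O. Lepski, E. Mammen, and V. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors," *Ann. Stat.*, vol. 25, 1997.

[17] O. Lepski and T. Willer, "Oracle inequalities and adaptive estimation in the convolution structure density model," *Ann. Stat.*, vol. 47, 2019.

[18] A. Maleki, M. Narayan, and R. G. Baraniuk, "Anisotropic nonlocal means denoising," arXiv:1112.0311.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.
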